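# Losing traction: how much gradient noise an inner approximation scheme can endure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fábián (2020) proved the convergence of an inner approximation scheme for probability maximization in which every new test point comes from a single line search. Tolerance of noisy gradients is a stated merit of this scheme, and we determine how far it goes. We consider a regularized nondegenerate normal objective in dimension $n\ge3$, with exact function values, exact line searches and bounded dual iterates. Let the cosine of the angle between the computed and the true gradient eventually be at least $c_k$, where $(c_k)$ is nonincreasing. Convergence is then guaranteed for every choice of optimal master solutions if and only if $\sum c_k^{(n+2)/2}=\infty$. If the series converges, we construct a run that never gets above probability $0.55$, in a problem whose optimal probability is at least $0.98$. The construction uses the freedom to choose among optimal dual solutions. Under a constant bound $c$, the worst-case number of line searches needed for a fixed accuracy has order $c^{-(n+2)/2}$. Order $c^{-2}$ suffices if several line searches are spent on each test point.

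**Keywords** Probability maximization · Column generation · Inexact gradients · Lower bounds

## 1 Introduction

Let $F$ be the distribution function of an $n$-dimensional nondegenerate normal vector with standard marginals. We deal with the regularized probability maximization problem

$$\min\ \phi(z)\quad\text{subject to}\quad z\in\mathcal Y,\qquad\text{where}\quad \phi(z)=-\log F(z)+\frac\rho2\|z\|^2,\quad \rho>0. \tag{1}$$

The feasible set is the nonempty polytope $\mathcal Y=\{z\in\mathcal Z\mid z\le Tx\text{ for some }x\in\mathcal X\text{ with }Ax\le b\}$, where $\mathcal Z$ and $\mathcal X$ are bounded boxes.

The scheme of Fábián et al. (2018) replaces $\phi$ by a polyhedral function built on finitely many test points, and solves the resulting linear master problem. A further test point is then found by one line search along the gradient of the reduced cost. Fábián (2020) proved convergence for exact gradients. That paper also argues that gradient errors cannot corrupt the model, since the model uses function values only.

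Errors can still slow the scheme down. Suppose that in iteration $k$ the computed gradient and the true one enclose an angle whose cosine is at least $c_k$, with $(c_k)$ nonincreasing. For $n\ge3$, exact line searches and bounded dual iterates, we show that the precise condition for guaranteed convergence is

$$\sum_k c_k^{(n+2)/2}=\infty. \tag{2}$$

The guarantee refers to all admissible errors and all choices of optimal master solutions. Necessity is shown by an example that has one free decision variable, works for every correlation matrix, and is initialized by the rule of Fábián (2020).

### 1.1 The broader context: inexact directions and inexact cuts

For a plain descent method on a smooth, strongly convex function, the classic condition of Zoutendijk (1970) is $\sum c_k^2=\infty$; see Nocedal and Wright (2006), Sect. 3.2. It does not involve the dimension. Condition (2) is strictly more demanding for every $n\ge3$, although the scheme keeps all its test points.

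From the dual side, the scheme is an inexact version of the cutting-plane method of Kelley (1960). Theorem 9 of Fábián (2020) gives convergence when each cut closes a fixed fraction of the gap at the current iterate. The closest later work that I know is that of Csizmás et al. (2024). They obtain convergence as long as the information in the new cuts does not persistently decay to zero, and apply this to random coordinate steps. Bounds $c_k\to0$ allow just such a decay. I know of no earlier necessary and sufficient condition for the scheme.

Two ideas are borrowed. Wearing down a flat optimal face by many cuts is the mechanism of the well-known bad example for Kelley's method, given in Nesterov (2004), Sect. 3.3.2. Enlarging a convex set by a ball before a packing argument goes back to Dudley (1974) and Bronshtein and Ivanov (1975). The new element in our example is a pair of exact line searches that renews the flat face at a small cost, and can be repeated indefinitely.

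### 1.2 Overview of the paper

Sections 2 and 3 describe the model and the method. Section 4 bounds the number of line searches, and Sect. 5 constructs an example that attains the bound. In Sect. 6 we derive the convergence criterion, and compare a single line search with repeated ones. Section 7 discusses the scope of the results. A packing argument is deferred to the Appendix.

## 2 Problem and model formulation

Let $z^*$ be the optimal solution of (1), and let $\phi^*=\phi(z^*)$ denote the optimal value. Note that $\phi\ge0$.

**Observation 1** *There is a number $\Omega$ such that*

$$\rho I\preceq\nabla^2\phi(z)\preceq\Omega I\qquad(z\in\mathbb R^n). \tag{3}$$

*Proof* The lower bound expresses the logconcavity of $F$ (Prékopa 1973). Let $R$ be the correlation matrix and $f$ the density. Then

$$F(z)=\int_{y\ge0}f(z-y)\,dy=e^{-z^TR^{-1}z/2}\int_{y\ge0}e^{z^TR^{-1}y}f(y)\,dy .$$

The logarithm of the last integral is convex in $z$. Hence $\nabla^2\phi\preceq R^{-1}+\rho I$. $\square$

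### 2.1 Polyhedral models

The master problem asks for a convex combination $\bar z$ of the test points that lies in $\mathcal Y$, and minimizes the same combination $v$ of their function values. We assume that the initial test points make it feasible.

By linear programming duality, a feasible combination is optimal, with optimal dual vector $\bar u$, if and only if

$$\bar u^T(z-\bar z)\ge0\qquad\text{for every }z\in\mathcal Y, \tag{4}$$

$$\phi(w)\ge v+\bar u^T(w-\bar z)\qquad\text{for every test point }w. \tag{5}$$

We write $\bar z_k,\bar u_k,v_k$ for the optimal solutions and the optimal value in iteration $k=1,2,\dots$. Any optimal solutions may be taken. The sequence $(v_k)$ is nonincreasing, and $v_k\ge\phi(\bar z_k)\ge\phi^*$.

**Assumption 2** We have $\|\bar u_k\|\le\Gamma$ for every $k$, with some constant $\Gamma$.

Observation 6 of Fábián (2020) establishes this under the initialization used there. For our example we verify it directly.

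## 3 The method with noisy gradients

The reduced cost of a point $z$ in iteration $k$ is

$$\varrho_k(z)=v_k+\bar u_k^T(z-\bar z_k)-\phi(z).$$

Put $\mu_k=\varrho_k(\bar z_k)\ge0$ and $g_k=\nabla\varrho_k(\bar z_k)=\bar u_k-\nabla\phi(\bar z_k)$. By (4) and (3),

$$v_k-\phi^*\le\varrho_k(z^*)\le\max\varrho_k\le\mu_k+\frac{\|g_k\|^2}{2\rho}. \tag{6}$$

Instead of $g_k$, the method obtains a direction $p_k\neq0$ that satisfies the *angle condition*

$$p_k^Tg_k\ge c_k\|p_k\|\,\|g_k\|,\qquad 0<c_k\le1. \tag{7}$$

The new test point $w_k$ maximizes $\varrho_k$ on the line through $\bar z_k$ with direction $p_k$. With $c_k=1$ and $g_k\neq0$, this is the step analyzed in Fábián (2020). A *run* is any sequence of iterations that these rules allow.

Condition (7) can also be read as a bound on the relative error. For $g_k\ne0$, a direction satisfies (7) exactly when it has a positive multiple $\tilde g$ with $\|\tilde g-g_k\|\le\sqrt{1-c_k^2}\,\|g_k\|$.

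**Observation 3** *A point $w\ne\bar z_k$ is the result of an exact line search from $\bar z_k$ if and only if*

$$(\bar u_k-\nabla\phi(w))^T(w-\bar z_k)=0. \tag{8}$$

*In that case, let $s=\|w-\bar z_k\|$, and let $\psi$ be the angle between $g_k$ and $w-\bar z_k$. Then*

$$\rho s\le\|g_k\|\cos\psi\le\Omega s,\qquad \frac\rho2s^2\le\varrho_k(w)-\mu_k\le\frac\Omega2s^2. \tag{9}$$

*Proof* The first claim holds because $\varrho_k$ is strictly concave. From (8) we get

$$g_k^T(w-\bar z_k)=(\nabla\phi(w)-\nabla\phi(\bar z_k))^T(w-\bar z_k),$$

$$\varrho_k(w)-\mu_k=\phi(\bar z_k)-\phi(w)-\nabla\phi(w)^T(\bar z_k-w).$$

Now apply (3). $\square$

The next observation is the usual compactness argument for cutting planes. It does not depend on how the test points are found.

**Observation 4** *Let Assumption 2 hold, and let $\delta>0$. The number of iterations with $\varrho_k(w_k)\ge\delta$ is bounded in terms of $\delta$, $\Gamma$, $v_1$ and the problem.*

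*Proof* The coefficient vectors $(v_k-\bar u_k^T\bar z_k,\ \bar u_k)$ lie in a fixed bounded set. By (3), all points with $\varrho_k(w)\ge0$ for some $k$ lie in a fixed ball.

For $j>k$, inequality (5) gives $\varrho_j(w_k)\le0$. So if $\varrho_k(w_k)\ge\delta$, then the $k$th coefficient vector is farther than a fixed multiple of $\delta$ from all later ones. A bounded set contains only a bounded number of such vectors. $\square$

## 4 A bound on the number of line searches

**Theorem 5** *Let $n\ge3$, let Assumption 2 hold, and let $\varepsilon>0$. There is a constant $C$, depending only on the problem, $v_1$, $\Gamma$ and $\varepsilon$, with the following property. If (7) holds for $k\le N$ with $c_1\ge\dots\ge c_N$, and $v_N-\phi^*\ge\varepsilon$, then*

$$\sum_{k=1}^Nc_k^{(n+2)/2}\le C.$$

The proof uses the following count, which is established in the Appendix.

**Lemma 6** *Let $m\ge2$ and $0<\delta\le1$. Let $u_k,b_k$ $(k=1,\dots,J)$ lie in the unit ball of $\mathbb R^m$, and let $t_1\le\dots\le t_J$ be real numbers. Suppose that*

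$$b_k^T(u_j-u_k)\le t_j-t_k-\delta\qquad(k<j).$$

*Then $J\le C_m\,(1+t_J-t_1)\,\delta^{-(m+1)/2}$, where $C_m$ depends only on $m$.*

*Proof of Theorem 5* The letter $C$ denotes various constants of the kind allowed in the theorem. We may assume that $\Gamma\ge\max_{\mathcal Y}\|\nabla\phi\|$.

By (9) and Observation 4, at most $C$ iterations have $\mu_k\ge\varepsilon/2$. We disregard them. In the other iterations $k\le N$, (6) gives $\|g_k\|\ge\sqrt{\rho\varepsilon}$. By (9), their step lengths $s_k=\|w_k-\bar z_k\|$ satisfy

$$\frac{\sqrt{\rho\varepsilon}}{\Omega}\,c_k\le s_k\le\frac{2\Gamma}\rho. \tag{10}$$

We classify these iterations in two ways. The first is by the face $\mathcal F$ of $\mathcal Y$ that has $\bar z_k$ in its relative interior. The second is by the number $s\in\{2^{-i}\cdot2\Gamma/\rho\mid i=0,1,\dots\}$ for which $s/2<s_k\le s$.

Let $k<j$ belong to the same class. By (4), both $\bar u_k$ and $\bar u_j$ are orthogonal to $\mathcal F$. Hence (5) in iteration $j$ yields $\phi(w_k)\ge v_j+\bar u_j^T(w_k-\bar z_k)$. On the other hand, (9) yields

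$$\phi(w_k)\le v_k+\bar u_k^T(w_k-\bar z_k)-\mu_k-\rho s^2/8.$$

Together these give

$$(w_k-\bar z_k)^T(\bar u_j-\bar u_k)\le v_k-v_j-\mu_k-\frac{\rho s^2}8. \tag{11}$$

Consider a block of consecutive iterations during which $v_k$ decreases by $\Delta$. We count its members in the class $(\mathcal F,s)$.

Suppose first that $\dim\mathcal F\ge1$. The dual vectors of the class then lie in a subspace of dimension $n-1\ge2$. Divide (11) by $\Gamma s$ and drop $\mu_k$. Lemma 6 applies in this subspace, with $b_k$ the projection of $(w_k-\bar z_k)/s$, and with

$$u_k=\bar u_k/\Gamma,\qquad t_k=-v_k/(\Gamma s),\qquad \delta=\rho s/(8\Gamma).$$

It bounds the count by $C(1+\Delta/s)\,s^{-n/2}$.

Suppose next that $\mathcal F$ is a vertex. Then $\bar z_j=\bar z_k$, so $v_k-v_j\le v_k-\phi(\bar z_k)=\mu_k$. Lemma 6 now applies with $m=n$ and all $t_k=0$. It bounds the count by $Cs^{-(n+1)/2}$.

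Let $c_k\ge c$ throughout the block. We sum over the finitely many faces, and over the values of $s$ that (10) allows. Each sum over $s$ is geometric, so the block has at most

$$C\,(\Delta+\sqrt c\,)\,c^{-(n+2)/2}$$

members that we have not disregarded.

Finally, since $(c_k)$ is monotone, the iterations with $2^{-l-1}<c_k\le2^{-l}$ form a block for each $l=0,1,\dots$. Let $\Delta_l$ be the decrease during this block. The block contributes at most $C(\Delta_l+2^{-l/2})$ to the sum in the theorem. As $\sum_l\Delta_l\le v_1-\phi^*$, the theorem follows. $\square$

## 5 An example that attains the bound

Let $\Phi$ be the one-dimensional standard normal distribution function.

**Theorem 7** *Let $n\ge3$, and let the correlation matrix be any positive definite one. Choose $\beta$ with $n(1-\Phi(\beta))\le0.01$, and let $0<\rho\le0.02/(n\beta^2)$. There exist a problem (1), initial test points, and a constant $\kappa>0$ with the following properties.*

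*(i) We have $F(z^*)\ge0.98$, and all runs satisfy Assumption 2 with a common $\Gamma$.*

*(ii) Let $N\le\infty$, and let $(c_k)$ be nonincreasing with $\sum_{k\le N}c_k^{(n+2)/2}\le\kappa$. Then there is a run whose first $N$ iterations satisfy (7), $F(\bar z_k)\le0.55$ and $\phi(\bar z_k)-\phi^*\ge1/2$.*

The run will consist of cycles. With a constant bound $c$, a cycle spends about $c^{-n/2}$ iterations at one point of an edge of $\mathcal Y$. Two more iterations then move it along the edge by a distance of order $c$, after which the stalling starts afresh.

### 5.1 The problem and its initialization

We write $e_i$ for the unit vectors, $\mathbf 1$ for the vector of ones, and $[z]_1$ for the first coordinate of $z$. Note that $\beta>2.5$. Put

$$\check z=(\beta,\ 0.1,\ \beta+1,\ \beta,\dots,\beta),\qquad a=\beta\mathbf 1-\check z=(0,\ \beta-0.1,\ -1,\ 0,\dots,0),\qquad h=\mathbf 1-e_1 .$$

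Let $M=\beta+2$. With a large number $L$ to be fixed shortly, let

$$\mathcal Z=[M-L,\,M]^n,\qquad \mathcal Y=\{z\in\mathcal Z\mid z\le\check z+xa\text{ for some }x\in[0,1]\}.$$

This has the form required in (1), with $T=(\check z,a)$ and the first decision variable fixed at 1. Following the rule of Fábián (2020), the initial test points are $z_0=M\mathbf 1$, the points $z_i=z_0-Le_i$ $(i=1,\dots,n)$, and $\check z$.

The union bound gives $F(\beta\mathbf 1)\ge0.99$ and $0.5\le F(\check z)\le0.54$. Hence $\phi^*\le\phi(\beta\mathbf 1)\le0.0201$, which implies $F(z^*)\ge0.98$. We also have $0.6<\phi(\check z)<1$, so $\nabla\phi(\check z)^Ta<0$ by convexity.

Fix a closed ball $\mathcal W$ with center $\check z$ and radius $r_0\le1/2$, and a number $\gamma>0$, such that

$$F(z)\le0.55\quad\text{and}\quad\nabla\phi(z)^Ta\le-\gamma\qquad(z\in\mathcal W).$$

On $\mathcal W$ we have $\phi-\phi^*\ge1/2$. So for part (ii) it is enough to keep $\bar z_k$ in $\mathcal W$.

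Let $\mathcal I=\{\check z+xa\mid x\ge0\}\cap\mathcal W$, and let $\ell=L-2=\beta-[z_1]_1$. For $y\in\mathcal I$, define

$$t(y)=\frac{\phi(z_1)-\phi(y)}\ell,\qquad u^\circ(y)=-t(y)\,e_1 .$$

Since $\phi(z_1)\ge\rho(L-M)^2/2$, we can fix $L$ so large that the following hold.

- (a) The cube $\mathcal Q=[-1,\,\beta+3/2]^n$ lies in the interior of $\operatorname{Conv}(z_0,\dots,z_n)$.
- (b) $t(y)>\phi(y)$ for every $y\in\mathcal I$.
- (c) $\rho\ell/2>|\nabla\phi(y)^Th|$ for every $y\in\mathcal I$.

We have $\mathcal W\subset\mathcal Q\subset\mathcal Z$ and $\mathcal I\subset\mathcal Y$.

By (a), there is a constant $\Gamma$ such that $\|u\|\le\Gamma$ whenever $u^T(z_i-z)\le\phi(z_i)$ holds for $i=0,\dots,n$ with some $z\in\mathcal Q$. In any run we have $\phi(\bar z_k)\le\phi(\check z)<1$. Hence $F(\bar z_k)>e^{-1}>\Phi(-1)$, and so $\bar z_k\in\mathcal Q$. Now (5) gives $\|\bar u_k\|\le\Gamma$, which completes the proof of part (i).

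Let $\mathcal H=\{u\mid u^Ta=0\}$ and $\mathcal K=\{u\in\mathcal H\mid u\le0\}$. As $a$ has components of both signs, $\mathcal K$ has interior points relative to $\mathcal H$. Volumes will be $(n-1)$-dimensional volumes in $\mathcal H$.

We call $u\in\mathcal H$ *compatible with $w$ at $y\in\mathcal I$* if

$$u^T(w-y)\le\phi(w)-\phi(y). \tag{12}$$

The left-hand side does not depend on the choice of $y\in\mathcal I$. Suppose that $y$ is a test point, and that $u\in\mathcal K$ is compatible at $y$ with all test points. Then (4) and (5) hold with $v=\phi(y)$, so $(y,u)$ is an optimal pair of the master problem.

By (b), the vector $\theta u^\circ(y)$ is compatible with $z_0,\dots,z_n$ at $y$ whenever $1/2\le\theta\le1$. Indeed, for $z_1$ inequality (12) reads $\theta t(y)\ell\le t(y)\ell$. For the other $z_i$, its left-hand side is $-2\theta t(y)<-\phi(y)$. All these inequalities are strict if $\theta<1$.

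### 5.2 Aiming a line search

Adding a suitable multiple of $a$ to the search direction makes the line search stop where we want it to. Put

$$Q=\|h\|+\max_{y\in\mathcal I}\frac{\|z_1-y\|}{\ell},\qquad \Gamma_1=\Gamma+\max_{\mathcal W}\|\nabla\phi\|,\qquad A_0=\frac{\Gamma_1Q}\gamma,\qquad C_1=Q+A_0\|a\|.$$

**Lemma 8** *Let $\|z-\check z\|\le r_0/2$, and let $u\in\mathcal H$ with $\|u\|\le\Gamma$. Let $\|q\|\le Q$ and $0<\tau\le r_0/(2C_1)$. Then there is an $\alpha\in[-A_0,A_0]$ such that the point $w=z+\tau(q+\alpha a)$ satisfies*

$$w\in\mathcal W,\qquad\|w-z\|\le C_1\tau,\qquad(u-\nabla\phi(w))^T(w-z)=0.$$

*Proof* The first two claims hold for every $\alpha\in[-A_0,A_0]$. For all these $\alpha$, we have $|(u-\nabla\phi(w))^Tq|\le\Gamma_1Q$ and $(u-\nabla\phi(w))^Ta\ge\gamma$. Hence $(u-\nabla\phi(w))^T(q+\alpha a)$ is nonpositive at $\alpha=-A_0$ and nonnegative at $\alpha=A_0$. By continuity it has a zero. $\square$

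Let $\sigma_k=\Gamma_1c_k/\rho$. By Observation 3, a step from $\bar z_k\in\mathcal W$ is an exact line search obeying (7) whenever it satisfies (8) and has length at least $\sigma_k$.

We fix some further constants. Let $r=\rho\ell/(8C_1)$, and let

$$\mathcal U=\{u\in\mathcal H\mid\|u-u^\circ(\check z)\|\le r\}.$$

For $\theta<1$ close to 1, the point $\theta u^\circ(\check z)$ lies in $\mathcal K$ and in the relative interior of $\mathcal U$. It also satisfies (12) strictly for $z_0,\dots,z_n$ at $\check z$. By continuity, there are $r_1\in(0,r_0/4]$ and $V>0$ such that every $y\in\mathcal I$ with $\|y-\check z\|\le r_1$ has two properties:

- $u^\circ(y)\in\mathcal U$;
- the vectors of $\mathcal U\cap\mathcal K$ that are compatible with $z_0,\dots,z_n$ at $y$ form a set of volume at least $2V$.

In what follows, "small" means below a threshold determined by the constants fixed so far. Since $c_1\le\kappa^{2/(n+2)}$, we can make $\sigma_1$ small by the choice of $\kappa$. In particular, we require $2C_1\sigma_1\le r_0/4$ and $2\sigma_1\le\ell$.

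### 5.3 One cycle

A cycle starts with a test point $y\in\mathcal I$ such that $\|y-\check z\|\le r_1$ and the following holds.

> (P) Every $u\in\mathcal U$ is compatible at $y$ with every test point other than $z_0,\dots,z_n$.

The first cycle starts with $y=\check z$, where (P) is trivial. Let $k$ be the first iteration of the cycle. We write $\tau=2\sigma_k$, $t=t(y)$ and $u^\circ=u^\circ(y)$.

**Stage 1: stalling.** Let $\mathcal E$ be the set of vectors in $\mathcal K$ that are compatible at $y$ with all current test points. It is a polytope contained in the ball of radius $\Gamma$. At the start of the cycle it contains $u^\circ$ and has volume at least $2V$. We shall keep $u^\circ$ in $\mathcal E$, and keep the volume at least $V$.

In an iteration $j$ of this stage, take $\bar z_j=y$, and let $\bar u_j$ be a point of $\mathcal E$ farthest from $u^\circ$. Put

$$d=\|\bar u_j-u^\circ\|,\qquad q=(\bar u_j-u^\circ)/d.$$

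Then $d\le2\Gamma$, and $d$ is at least the radius of a ball of volume $V$. Lemma 8 provides a point $w_j=y+\sigma_j(q+\alpha a)$ that satisfies (8). Since $q\perp a$, the step has length at least $\sigma_j$, so it is admissible.

For $u\in\mathcal H$, compatibility with $w_j$ at $y$ is equivalent to

$$q^T(u-u^\circ)\le d-\varrho_j(w_j)/\sigma_j .$$

Here $\mu_j=0$, so (9) gives $0<\varrho_j(w_j)/\sigma_j\le\Omega C_1^2\sigma_j/2$. This is less than $d$ when $\sigma_1$ is small. Thus $u^\circ$ stays in $\mathcal E$.

The part removed from $\mathcal E$ lies in a cap of height at most $\Omega C_1^2\sigma_j/2$ of an $(n-1)$-dimensional ball of radius $d\le2\Gamma$. Its volume is therefore at most $C_2\sigma_j^{n/2}$, with a constant $C_2$.

We end the stage as soon as the sum of $C_2\sigma_j^{n/2}$ over its iterations reaches $V/2$. If this never happens, the stage goes on forever. When $\sigma_1$ is small, the total volume removed is at most $V$, as required.

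**Stage 2: leaving the edge.** In the next iteration we take the optimal pair $(y,u^\circ)$. We apply Lemma 8 with $q=-(z_1-y)/\ell-h$, and obtain the test point

$$w'=y+\tau(q+\alpha a),\qquad [w']_1=\beta+\tau .$$

The step has length at least $\tau$, so it is admissible. By (9), the reduced cost $\varrho'$ of $w'$ satisfies $0<\varrho'\le\Omega C_1^2\tau^2/2$.

We now solve the new master problem. Put

$$\lambda=\frac\tau{\ell+\tau},\qquad \tau'=\lambda\ell\in[\tau/2,\tau],\qquad z'=(1-\lambda)w'+\lambda z_1=y+\tau'(\alpha a-h).$$

We have $\phi(z_1)=\phi(y)+t\ell$ and $\phi(w')=\phi(y)-t\tau-\varrho'$. So the value of this combination is

$$v'=(1-\lambda)\phi(w')+\lambda\phi(z_1)=\phi(y)-(1-\lambda)\varrho'<\phi(y).$$

Since $\|z_1-w'\|\ge\ell+\tau$, strong convexity gives

$$\phi(z')\le v'-\frac\rho2\lambda(1-\lambda)\|z_1-w'\|^2<\phi(y)-\frac{\rho\ell}2\,\tau. \tag{13}$$

If $\alpha$ were negative, then convexity and (c) would give

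$$\phi(z')\ge\phi(y)-\tau|\nabla\phi(y)^Th|>\phi(y)-\frac{\rho\ell}2\,\tau,$$

contrary to (13). Hence $\alpha\ge0$ and $y+\tau'\alpha a\in\mathcal I$. It follows that $z'\in\mathcal Y$. Moreover, $\|z'-\check z\|\le r_1+C_1\tau\le r_0/2$.

Let $t'=t+\varrho'/(\ell+\tau)$ and $u'=-t'e_1$. We claim that $(z',u')$ is an optimal pair. Condition (4) holds because $[z']_1=\beta$, while $[z]_1\le\beta$ on $\mathcal Y$.

To check (5), write $\eta(w)=\beta-[w]_1$. We need $\phi(w)\ge v'+t'\eta(w)$ for every test point $w$. For $w'$ this holds with equality. Every other test point has $\eta(w)\le\ell$, and is compatible with $u^\circ$ at $y$. Therefore

$$\phi(w)\ge\phi(y)+t\,\eta(w)=v'+t'\eta(w)+\varrho'\,\frac{\ell-\eta(w)}{\ell+\tau}\ge v'+t'\eta(w).$$

This proves the claim. In particular, $\|u'\|\le\Gamma$.

**Stage 3: returning to the edge.** We apply Lemma 8 at $z'$, with the dual vector $u'\in\mathcal H$, with $q=h$, and with step parameter $\tau'$. The new test point is

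$$y'=z'+\tau'(h+\alpha'a)=y+\tau'(\alpha+\alpha')\,a .$$

One of the second and third coordinates of $h+\alpha'a$ is at least 1. So the step has length at least $\tau'\ge\sigma_k$, and it is admissible.

The search direction is orthogonal to $u'$. Hence $y'$ minimizes $\phi$ on the search line, and (13) gives

$$\phi(y')\le\phi(y)-\frac{\rho\ell}2\,\tau. \tag{14}$$

As $\phi$ decreases along $a$ in $\mathcal W$, we have $y'\in\mathcal I$. Moreover,

$$\|y'-y\|\le2C_1\tau=4C_1\sigma_k. \tag{15}$$

It remains to verify (P) at $y'$. For test points that were present when the cycle began, it follows from (P) at $y$ and from $\phi(y')<\phi(y)$. For $y'$ itself it is trivial.

Let $w$ be a point created in Stage 1 or Stage 2. Then $\|w-y\|\le C_1\tau$, and

$$(u^\circ)^T(w-y)\le\phi(w)-\phi(y)+\Omega C_1^2\tau^2/2 .$$

Every $u\in\mathcal U$ has $\|u-u^\circ\|\le2r$. When $\sigma_1$ is small, we therefore get

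$$u^T(w-y')=u^T(w-y)\le\phi(w)-\phi(y)+\frac{\Omega C_1^2}2\tau^2+2rC_1\tau\le\phi(w)-\phi(y)+\frac{\rho\ell}2\,\tau .$$

By (14), the right-hand side is at most $\phi(w)-\phi(y')$. This is (P) at $y'$.

### 5.4 Adding up the cycles

*Proof of Theorem 7* Only part (ii) remains. The cycles can be continued as long as their starting points stay within distance $r_1$ of $\check z$. All the iterates $\bar z_k$ then lie in $\mathcal W$.

Let $1=k_1<k_2<\dots$ be the iterations, not exceeding $N$, in which cycles start. Let $S_i$ be the set of iterations in Stage 1 of the $i$th cycle. If this cycle is completed, then $\sum_{j\in S_i}\sigma_j^{n/2}\ge V/(2C_2)$. Since $(\sigma_j)$ is nonincreasing,

$$\sigma_{k_{i+1}}\le\frac{2C_2}V\sum_{j\in S_i}\sigma_j^{(n+2)/2}.$$

By (15), the starting points move by at most

$$4C_1\sum_i\sigma_{k_i}\le4C_1\Big(\sigma_1+\frac{2C_2}V\sum_{j\le N}\sigma_j^{(n+2)/2}\Big)$$

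in total. This is at most $r_1$ if $\kappa$ is small enough. By induction on the cycles, the construction can be carried through the first $N$ iterations. $\square$

**Remark 9** Every dual vector used in the example is an extreme point of the set of optimal dual vectors. In Stages 1 and 2, the polytope $\mathcal E$ is a face of that set. A farthest point of $\mathcal E$ is extreme. So is $u^\circ$, which is an endpoint of the intersection of $\mathcal E$ with an extreme ray of $\mathcal K$. In Stage 3 the dual vector is unique, because $z'$ lies in the relative interior of the facet $[z]_1=\beta$, and both $w'$ and $z_1$ have positive weight.

## 6 The sharp condition, and the price of a single line search

**Corollary 10** *Let $n\ge3$, and let $(c_k)$ be a nonincreasing sequence in $(0,1]$. The following statements are equivalent.*

*(i) Condition (2) holds.*

*(ii) In every problem (1), we have $\bar z_k\to z^*$ for every run that satisfies Assumption 2 and satisfies (7) for all large $k$.*

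*Proof* Assume (i). Apply Theorem 5 from the iteration where (7) begins to hold. It gives $v_k\to\phi^*$. Hence $\phi(\bar z_k)\to\phi^*$, and strong convexity gives $\bar z_k\to z^*$.

Assume that (i) fails. By dominated convergence, the sequence $c_k'=\min\{c_k,c\}$ satisfies $\sum(c_k')^{(n+2)/2}\le\kappa$ for a small enough $c>0$. It is nonincreasing, and it agrees with $c_k$ for large $k$. Theorem 7 with $N=\infty$ then contradicts (ii). $\square$

For instance, with $\omega>0$, the bounds $c_k=k^{-\omega}$ guarantee convergence exactly when $\omega\le2/(n+2)$. In terms of nondecreasing relative error bounds $\xi_k<1$, condition (2) reads $\sum(1-\xi_k)^{(n+2)/4}=\infty$.

Taking $c_k=c$ in Theorems 5 and 7, we obtain matching bounds for a constant noise level.

**Corollary 11** *Consider the problem of Theorem 7, and fix $\varepsilon\in(0,1/2]$. Let (7) hold with $c_k=c$ for all $k$. As $c\to0$, the worst-case number of iterations needed to reach $\phi(\bar z_k)-\phi^*<\varepsilon$ is $\Theta(c^{-(n+2)/2})$.*

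The dimension enters the exponent because only one line search is spent on each test point. To see this, consider the following variant. In each subproblem we make successive exact line searches. The first starts at the master solution, and each further one starts where the previous one ended. The line searches are numbered throughout the process, and the $k$th obeys the angle condition with $c_k$ at its own starting point. A test point is added once the values $c_k^2$ used in the current subproblem sum to at least 1.

**Proposition 12** *Let Assumption 2 hold, in any dimension. The variant converges whenever $\sum c_k^2=\infty$. With $c_k=c$, it reaches any fixed accuracy in $O(c^{-2})$ line searches.*

*Proof* Let $\varrho$ be the current reduced cost function. By (3), a line search from $z$ with cosine at least $c_k$ increases $\varrho$ by at least

$$\frac{c_k^2\|\nabla\varrho(z)\|^2}{2\Omega}\ge c_k^2\,\frac\rho\Omega\,\big(\max\varrho-\varrho(z)\big).$$

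The searches start from a nonnegative reduced cost. So the test point that is added has reduced cost at least $(1-e^{-\rho/\Omega})\max\varrho$.

As long as the master optimum exceeds $\phi^*$ by at least $\varepsilon$, this reduced cost is at least $(1-e^{-\rho/\Omega})\varepsilon$ by (6). By Observation 4, the number of such subproblems is bounded independently of $(c_k)$. Each of them uses up at most 2 from the sum $\sum c_k^2$. $\square$

Thus, under the bounds $c_k=k^{-1/2}$, the variant converges in every dimension. If the same bounds hold for all large $k$, the scheme with a single line search can fail in every dimension $n\ge3$.

## 7 Discussion

Fábián (2020) emphasizes two kinds of robustness: gradients may be noisy, and one line search per test point is enough. Theorem 5 confirms that the scheme converges with both features present, even when the search directions become almost orthogonal to the gradient. Theorem 7 shows the exact worst-case limit of this robustness. Under heavy noise, economizing on line searches in the subproblem raises their total number from order $c^{-2}$ to order $c^{-(n+2)/2}$.

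The constants in our bounds depend on the problem. In Theorem 5 they depend, among other things, on $\rho$ and on the number of faces of $\mathcal Y$. We have not treated the case $n=2$, nor bounds $c_k$ that are not monotone.

In the example, the gradient errors are chosen adversarially. So is the dual solution, whenever the master problem has several. The example therefore does not conflict with the favorable experiments reported for the scheme. I do not know the sharp exponent when the dual solution is selected by a prescribed rule, such as the lexicographic one. Theorem 5 shows that it cannot exceed $(n+2)/2$.

## A Technical proofs

### A.1 Counting shallow cuts

*Proof of Lemma 6* By splitting the range of the $t_k$ into intervals of length 1, we may assume that $t_J-t_1\le1$.

If $\|b_k\|\le\delta/4$ and $k<J$, then the hypothesis gives $t_{k+1}-t_k\ge\delta/2$. So there are at most $1+2/\delta$ indices with $\|b_k\|\le\delta/4$.

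We group the remaining indices by the number $\sigma\in\{1,\tfrac12,\tfrac14,\dots\}$ for which $\sigma/2<\|b_k\|\le\sigma$. Only values $\sigma>\delta/4$ occur. Each group is split further into at most $2/\sigma$ parts, in each of which the $t_k$ lie in an interval $[t^+-\sigma,\ t^+]$.

Consider one such part. Put

$$\nu_k=\frac{b_k}{\|b_k\|},\qquad R_k=1+\frac{2(t^+-t_k)}\sigma\in[1,3],\qquad \zeta=\frac\delta{4\sigma}<1.$$

For $k<j$ in the part, we have

$$\nu_k^T(u_j-u_k)\le\frac{t_j-t_k}{\|b_k\|}-\frac\delta{\|b_k\|}\le R_k-R_j-\zeta .$$

Let $B_k$ be the ball with center $u_k$ and radius $R_k$. The last inequality shows that $B_j$ does not meet the cap

$$\{y\in B_k\mid\nu_k^T(y-u_k)>R_k-\zeta\}.$$

Hence these caps are pairwise disjoint. All of them lie in the ball of radius 4 around the origin. Each contains the interior of a cone with height $\zeta$ and base radius $\sqrt\zeta$, whose volume is a constant multiple of $\zeta^{(m+1)/2}$.

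It follows that a part has $O((\sigma/\delta)^{(m+1)/2})$ members, and a group has $O(\sigma^{(m-1)/2}\delta^{-(m+1)/2})$ members. The implied constants depend only on $m$. Since $m\ge2$, the sum of $\sigma^{(m-1)/2}$ over the groups is bounded. $\square$
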